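\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CVF}{\Gamma_0(\HH)}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\zo}{\left]0,1\right[}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{\sffamily On Characterizing Almost Strictly Convex Functions\\ by a Single Identity}
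\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Luo, and Wang characterized the almost strictly convex functions on a Hilbert space by strict monotonicity of the subdifferential, by its almost strict monotonicity, and by almost differentiability of the Fenchel conjugate. We give a short proof of their theorem. One algebraic identity, read from left to right, yields the forward implication, and the same identity, read from right to left, yields the converses. Neither paramonotonicity nor maximal monotonicity is needed. The characterizations by monotonicity require no topology and no lower semicontinuity.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 52A41, 47H05; Secondary 26B25.

\noindent\textbf{Keywords:} Almost strictly convex function, Fenchel conjugate, Fenchel--Young gap, Jensen gap, strictly monotone operator, subdifferential.
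}

\section{Introduction}

In what follows, $\HH$ denotes a real Hilbert space and $\scal{\cdot}{\cdot}$ its inner product. A differentiable function on $\HH$ is strictly convex exactly when its gradient is strictly monotone. For extended-valued convex functions the corresponding statement is false, already in $\RR^2$ \cite[page 253]{Rock70}, because the function may be affine on a segment that carries no subgradients. Almost strict convexity is the notion that restores the equivalence.

For a proper, lower semicontinuous (lsc), convex function $f:\HH\to\RX$, the properties at issue are these:
\begin{enumerate}
\item\label{p:asc} $f$ is almost strictly convex.
\item\label{p:sm} $\partial f$ is strictly monotone.
\item\label{p:conv} $\partial f$ is strictly monotone on each convex subset of $\dom\partial f$.
\item\label{p:asm} $\partial f$ is almost strictly monotone.
\item\label{p:dual} $f^*$ is almost differentiable.
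\end{enumerate}
In $\RR^n$, the equivalence of \ref{p:asc}, \ref{p:sm}, and \ref{p:dual} is classical; see Rockafellar \cite[Theorems 26.1 and 26.3]{Rock70}, Rockafellar and Wets \cite[Theorems 11.13 and 12.17]{RW}, and also \cite[Lemma 3.8]{BMW}. The duality between strict convexity and smoothness was carried over to Banach spaces by Bauschke, Borwein, and Combettes \cite{BBC}. The main result of Bauschke, Luo, and Wang \cite[Theorems 5.3 and 7.3]{BLW} is that all of these properties are equivalent in $\HH$. Their proof passes through four lemmas on line segments and, for \ref{p:dual}, through a theorem on paramonotone operators that are maximally monotone.

We prove the whole equivalence from the single identity \eqref{e:key}, which is checked by adding two lines. The only result quoted without proof is the Fenchel--Moreau theorem, and it serves only to translate \ref{p:dual} into a statement about $\partial f$. The theorem is that of \cite{BLW}, and the identity is a close relative of known formulas for the gap in Jensen's inequality \cite{BMDG,DI}. Our contribution is the proof, in which this one formula replaces all the separate steps of the earlier arguments.

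Section~\ref{s:main} contains the identity and the proof. Section~\ref{s:persp} compares the proof with earlier ones and examines which hypotheses it uses. We first fix the terminology, which agrees with \cite{BLW}.

\subsection{Convex functions and monotone operators}

We write $\CVF$ for the class of proper, lsc, convex functions on $\HH$. The subdifferential and the Fenchel conjugate of $f\in\CVF$ are
\[
\partial f(x):=\{v\in\HH\mid(\forall y\in\HH)\ f(y)\geq f(x)+\scal{y-x}{v}\},
\qquad
f^*(v):=\sup_{y\in\HH}\big(\scal{y}{v}-f(y)\big).
\]
Further, $\dom f:=\{x\mid f(x)<+\infty\}$ and $\dom\partial f:=\{x\mid\partial f(x)\neq\varnothing\}\subseteq\dom f$.

\begin{definition}
Let $f\in\CVF$.
\begin{enumerate}[(a)]
\item $f$ is \emph{almost strictly convex} if its restriction to each line segment contained in $\dom\partial f$ is strictly convex.
\item $f$ is \emph{almost differentiable} if no set $\partial f(x)$ has more than one element.
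\item $\partial f$ is \emph{strictly monotone on} $C\subseteq\HH$ if $\scal{x_1-x_0}{v_1-v_0}>0$ whenever $x_0,x_1\in C$ are distinct and $v_i\in\partial f(x_i)$ for $i=0,1$. It is \emph{strictly monotone} if this holds for $C=\HH$, and \emph{almost strictly monotone} if this holds for each line segment $C\subseteq\dom\partial f$.
\end{enumerate}
\end{definition}

\begin{fact}[Fenchel--Moreau; see {\cite[Corollary 13.38]{BC}}]\label{f:FM}
If $f\in\CVF$, then $f^*\in\CVF$ and $f^{**}=f$.
\end{fact}

\subsection{Notations}

Fix $f\in\CVF$. We use two nonnegative quantities. Given $x_0,x_1\in\dom f$ and $t\in\zo$, put $x_t:=(1-t)x_0+tx_1$. The \emph{Jensen gap} is
\[
\delta_t:=(1-t)f(x_0)+tf(x_1)-f(x_t).
\]
By convexity, $x_t\in\dom f$ and $\delta_t\geq0$. The \emph{Fenchel--Young gap} is
\[
G(x,v):=f(x)+f^*(v)-\scal{x}{v}=\sup_{y\in\dom f}\big(f(x)+\scal{y-x}{v}-f(y)\big).
\]
The second expression shows the familiar relations
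\begin{equation}\label{e:FY}
G(x,v)\geq0,\qquad\text{and}\qquad G(x,v)=0\ \Leftrightarrow\ v\in\partial f(x).
\end{equation}
In particular, every subgradient of $f$ lies in $\dom f^*$. By Fact~\ref{f:FM}, the Fenchel--Young gap of $f^*$ at $(v,x)$ is again $G(x,v)$, so that
\begin{equation}\label{e:inv}
x\in\partial f^*(v)\ \Leftrightarrow\ v\in\partial f(x).
\end{equation}

\section{Almost strictly convex functions on $\HH$}\label{s:main}

The result to be proved is the following.

\begin{theorem}[Bauschke--Luo--Wang]\label{t:main}
For every $f\in\CVF$, the following are equivalent:
\begin{enumerate}
\item\label{i:asc} $f$ is almost strictly convex.
\item\label{i:sm} $\partial f$ is strictly monotone.
\item\label{i:conv} $\partial f$ is strictly monotone on each convex subset of $\dom\partial f$.
\item\label{i:asm} $\partial f$ is almost strictly monotone.
\item\label{i:dual} $f^*$ is almost differentiable.
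\end{enumerate}
\end{theorem}

Our one auxiliary result links the two gaps to the inner product that measures monotonicity.

\begin{lemma}\label{l:key}
Let $f\in\CVF$, $x_0,x_1\in\dom f$, $v_0,v_1\in\dom f^*$, and $t\in\zo$. Then
\begin{equation}\label{e:key}
\boxed{
\begin{aligned}
t(1-t)\scal{x_1-x_0}{v_1-v_0}&+(1-t)G(x_0,v_0)+tG(x_1,v_1)\\
=\ \delta_t&+(1-t)G(x_t,v_0)+tG(x_t,v_1).
\end{aligned}}
\end{equation}
\end{lemma}

\begin{proof}
All terms are finite, and the definition of $G$ gives
\begin{align*}
G(x_0,v_0)-G(x_t,v_0)&=f(x_0)-f(x_t)+t\scal{x_1-x_0}{v_0},\\
G(x_1,v_1)-G(x_t,v_1)&=f(x_1)-f(x_t)-(1-t)\scal{x_1-x_0}{v_1}.
\end{align*}
Add these equations with the weights $1-t$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We use \eqref{e:FY} throughout.

``\ref{i:asc}$\Rightarrow$\ref{i:sm}'': If \ref{i:sm} fails, there are $x_0\neq x_1$ and $v_i\in\partial f(x_i)$ with $\scal{x_1-x_0}{v_1-v_0}\leq0$. For every $t\in\zo$, the left side of \eqref{e:key} is then at most $0$, so the three nonnegative terms on the right vanish. In particular, $v_0\in\partial f(x_t)$ and $\delta_t=0$. Thus the segment $[x_0,x_1]$ lies in $\dom\partial f$ and $f$ is affine on it, so \ref{i:asc} fails.

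``\ref{i:sm}$\Rightarrow$\ref{i:conv}$\Rightarrow$\ref{i:asm}'': Immediate from the definitions.

``\ref{i:sm}$\Rightarrow$\ref{i:dual}'': Under \ref{i:sm}, distinct points cannot share a subgradient. By \eqref{e:inv}, this is \ref{i:dual}.

``\ref{i:asm}$\Rightarrow$\ref{i:asc}'' and ``\ref{i:dual}$\Rightarrow$\ref{i:asc}'': If \ref{i:asc} fails, there are $x_0\neq x_1$ and $t\in\zo$ with $[x_0,x_1]\subseteq\dom\partial f$ and $\delta_t=0$. Pick $v\in\partial f(x_t)$ and set $v_0=v_1=v$. The right side of \eqref{e:key} and the inner product on the left are then $0$, so $G(x_0,v)=G(x_1,v)=0$. Thus $v\in\partial f(x_0)\cap\partial f(x_1)$. This violates \ref{i:asm} and, by \eqref{e:inv}, also \ref{i:dual}.
\end{proof}

The statements on strictly convex functions in \cite[Theorem 4.2 and Corollary 5.9]{BLW} follow at once.

\begin{corollary}
Let $f\in\CVF$. If $f$ is strictly convex, then $\partial f$ is strictly monotone. If $\dom\partial f=\dom f$, then strict convexity of $f$ is equivalent to each of the conditions in Theorem~\ref{t:main}.
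\end{corollary}

\begin{proof}
Strict convexity of $f$ means strict convexity on each segment in $\dom f$. It therefore implies Theorem~\ref{t:main}\ref{i:asc}, and it coincides with that condition when $\dom\partial f=\dom f$.
\end{proof}

\section{Perspectives}\label{s:persp}

We close by placing the proof among earlier ones and by recording what it requires of $f$ and $\HH$.

\begin{remark}[earlier proofs]
In \cite{BLW}, Theorem 5.3 rests on Lemmas 4.3, 5.4, 5.6, and 5.7. Theorem 7.3 there uses, in addition, Theorem 6.6 and the maximal monotonicity of $\partial f$. The shortest proof that we can assemble from the older literature consists of three separate arguments:
\begin{enumerate}[(a)]
\item\label{r:a} If $v_i\in\partial f(x_i)$, then $\scal{x_1-x_0}{v_1-v_0}\geq0$, and equality forces $v_0\in\partial f(x_1)$ and $v_1\in\partial f(x_0)$. This is the paramonotonicity of $\partial f$; see \cite{CIZ,Iusem} and \cite[Example 22.4(i)]{BC}.
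\item\label{r:b} A subgradient common to two points is a subgradient on the whole segment between them, and $f$ is affine there.
\item\label{r:c} If strict convexity fails on a segment in $\dom\partial f$, then a subgradient at a suitable intermediate point is shared by two distinct points.
\end{enumerate}
Steps \ref{r:b} and \ref{r:c} go back to the proof of \cite[Theorem 26.3]{Rock70}; for Banach spaces, see \cite[Section 5]{BBC}. Our choice of $v\in\partial f(x_t)$ is the classical one from \ref{r:c}.

In the present proof, step \ref{r:a} does not occur. We pass directly from the inner product to the intermediate points, without showing that $v_0\in\partial f(x_1)$ and without assuming that $\partial f$ is monotone. The work of \ref{r:b} and \ref{r:c} is done by one computation, whose two sides give the two directions.
\end{remark}

\begin{remark}[relatives of the identity]
Two consequences of \eqref{e:key} are well known. If $v_i\in\partial f(x_i)$, then discarding the last two terms leaves
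\[
\delta_t\leq t(1-t)\scal{x_1-x_0}{v_1-v_0}.
\]
For differentiable functions on an interval, this is the two-point case of the reverse Jensen inequality of Dragomir and Ionescu \cite{DI}. They obtain it by averaging tangent inequalities. Lemma~\ref{l:key} is the same averaging, with the remainders kept and with arbitrary slopes $v_0,v_1$. If instead $v_0=v_1=\nabla f(x_t)$, then \eqref{e:key} expresses the Jensen gap as a mean Bregman divergence, as in Banerjee, Merugu, Dhillon, and Ghosh \cite{BMDG}. Leaving the slopes free is what allows one formula to serve in both directions.
\end{remark}

\begin{remark}[hypotheses]\label{r:general}
The topology of $\HH$ and the lower semicontinuity of $f$ entered only through \eqref{e:inv}. So let $X$ be any real vector space, let $Y$ be any vector space of linear functionals on $X$, and let $f:X\to\RX$ be proper and convex. Take subgradients in $Y$ and define $f^*$ on $Y$. Then \eqref{e:FY}, \eqref{e:key}, and the proof of the equivalence of \ref{i:asc}--\ref{i:asm} remain valid word for word. This covers every normed space $X$, with $Y=X^*$.
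\end{remark}

For the equivalence with \ref{i:dual}, lower semicontinuity cannot be omitted.

\begin{example}
Define $f:\RR^2\to\RX$ by
\[
f(\xi,\eta):=\begin{cases}
\eta^2/\xi+\eta^2,&\text{if $\xi>0$ and $\eta>0$;}\\
+\infty,&\text{otherwise.}
\end{cases}
\]
On $\dom f$, the Hessian has positive diagonal entries and determinant $4\eta^2/\xi^3>0$. Hence $f$ is strictly convex, and \ref{i:asc}--\ref{i:asm} hold by Remark~\ref{r:general}. On the other hand, $f^*(0)=-\inf f=0$. Letting $\eta\downarrow0$ in $f^*(v)\geq\scal{(\xi,\eta)}{v}-f(\xi,\eta)$ gives $f^*(v)\geq\scal{(\xi,0)}{v}$ for all $v\in\RR^2$ and $\xi>0$. Therefore $(\xi,0)\in\partial f^*(0)$ for every $\xi>0$, and \ref{i:dual} fails.
\end{example}

\end{document}
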